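# Sharp Regularity of the Dual Multipliers for Convex Ratios

Claude

*Autonomous unpublished manuscript*

We consider the vector minimization, under linear inequality constraints, of $m\ge 2$ ratios $f_i^2/g_i$, where $f_i\ge0$ is convex and $g_i>0$ is concave. In the scalar dual of Wanka and Boţ, the multipliers attached to the numerators and denominators are uniquely determined by the positive weights of the objectives. We determine how regular this dependence is.

At every weight vector, the modulus of continuity $\omega$ of these multipliers satisfies $\int_0(\omega(\delta)/\sqrt\delta)^m\,d\delta/\delta<\infty$. Conversely, every nondecreasing function that passes this test is, near zero, a lower bound for the modulus in some problem with differentiable data. We also characterize the maps that occur as normalized numerator multipliers, on compact sets of weights and up to an additive constant. For two objectives they are exactly the curves of Sobolev class $W^{1,2}$.

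*Key Words:* multiobjective duality, fractional programming, sensitivity analysis, modulus of continuity, inverse problem

## 1. INTRODUCTION

G. Wanka and R. I. Boţ [18], continuing scalar work of Scott and Jefferson [16], developed a duality theory for the multiobjective minimization of ratios $f_i^2/g_i$ over a polyhedron. For each vector $\lambda$ of positive weights their scalar dual has a solution. If $\hat x$ minimizes the weighted sum, the multipliers of the $i$-th numerator and denominator are
$$2\lambda_ir_i\quad\text{and}\quad\lambda_ir_i^2,\qquad r_i=f_i(\hat x)/g_i(\hat x).$$
They use these multipliers to assemble efficient solutions of the multiobjective dual. These statements concern one weight vector at a time.

Our purpose is to find out how far they can be strengthened when the weights vary. The vector $r$ turns out to be a function $r(\lambda)$, even if the primal solution jumps or fails to exist. We prove that its modulus of continuity at every point satisfies
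$$\int_0\Big(\frac{\omega(\delta)}{\sqrt\delta}\Big)^m\frac{d\delta}{\delta}<\infty,$$
and we construct examples showing that this test is exact. Thus a problem with $m$ objectives can have $\omega(\delta)\ge\sqrt\delta\,(\log\frac1\delta)^{-\beta}$ for all small $\delta$ if and only if $\beta>1/m$. We also describe all possible maps $r$, on compact sets of weights and up to an additive constant.

Dependence on parameters is a classical subject in optimization. Lipschitz dependence holds under strong regularity [13], and strong convexity underlies recent studies of scalarization paths such as [9], [15]. Convex ratios need not even be strictly convex, since every positive affine function is one. General perturbation theory derives the Hölder exponent $1/2$ from quadratic growth, and in general nonlinear programs this rate can be attained at a single parameter value (cf. [3, Chapter 4], [6]). In our setting, Mifflin's semismoothness of convex functions [10] improves the pointwise rate to $o(\sqrt\delta)$. These are the best bounds known to us that apply here, and neither depends on the number of objectives.

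The paper is organized as follows. Section 2 recalls the primal and dual problems. In section 3 we define the map $r$ and derive a two-point inequality for it from an identity in [18].

Section 4 treats the inverse problem. The answer is a martingale condition, which for two objectives amounts to $W^{1,2}$ regularity. For three or more objectives, even uniform $W^{1,p}$ bounds along segments for all finite $p$ are insufficient.

The integral test and the matching examples are given in section 5. Section 6 deals with affine data on a polytope, where the behaviour again changes between two and three objectives.

## 2. PROBLEM FORMULATION

Let $m\ge2$. By a *problem* $(P)$ we always mean
$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\Big(\frac{f_1^2(x)}{g_1(x)},\dots,\frac{f_m^2(x)}{g_m(x)}\Big),\qquad \mathcal A=\{x\in\mathbb R^n:Cx\leqq b\}\ne\emptyset .$$
Here $f_i:\mathbb R^n\to\mathbb R$ is convex, $g_i:\mathbb R^n\to\mathbb R$ is concave, and $f_i\ge0$, $g_i>0$ on $\mathcal A$. The polyhedron may be unbounded. We write $F_i=f_i^2/g_i$ and $\rho_i=f_i/g_i$. Each $F_i$ is convex on $\mathcal A$ (cf. [1]).

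Norms are Euclidean, $\mathbf 1=(1,\dots,1)^T$ and $a_+=\max\{a,0\}$. The set of weights and its direction space are
$$\Delta=\{\lambda\in\operatorname{int}\mathbb R^m_+:\langle\mathbf 1,\lambda\rangle=1\},\qquad T=\{p\in\mathbb R^m:\langle\mathbf 1,p\rangle=0\}.$$
Balls of weights are taken in the affine hull of $\Delta$. For $\lambda\in\Delta$ the scalarized problem is
$$(P_\lambda)\qquad\varphi(\lambda)=\inf_{x\in\mathcal A}\langle\lambda,F(x)\rangle .$$
Its dual, in the form (3) of [18], is
$$(D_\lambda)\qquad\sup\Big\{-\langle q^x,b\rangle-\Big(\sum_{i=1}^m(q_i^sf_i-q_i^tg_i)\Big)^*(-C^Tq^x)\Big\}$$
$$\text{s.t.}\quad(q^x,q^s,q^t)\geqq0,\qquad(q_i^s)^2\le4\lambda_iq_i^t,\quad i=1,\dots,m,$$
where the star denotes the conjugate function. We use the following result.

**THEOREM 2.1** ([18, Theorem 4.2]). *For every $\lambda\in\Delta$ the problem $(D_\lambda)$ has a solution, and its optimal value is $\varphi(\lambda)$.*

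The next notion will govern the dependence on $\lambda$.

**DEFINITION 2.1.** Let $\Lambda\subseteq\Delta$. A map $u:\Lambda\to\mathbb R^m$ is *dominated* on $\Lambda$ if there is a bounded map $y:\Lambda\to\mathbb R^m$ such that
$$\|u(\lambda)-u(\mu)\|^2\le\langle\mu,y(\lambda)-y(\mu)\rangle\qquad\text{for all }\lambda,\mu\in\Lambda.\tag{1}$$

Suppose $\|y\|\le B$. Adding (1) to the inequality with $\lambda$ and $\mu$ interchanged gives
$$2\|u(\lambda)-u(\mu)\|^2\le\langle\mu-\lambda,y(\lambda)-y(\mu)\rangle\le2B\|\lambda-\mu\|.\tag{2}$$
So dominated maps are Hölder continuous with exponent $1/2$. Condition (1) is unchanged when constant vectors are added to $u$ or $y$.

## 3. THE MULTIPLIER MAP

The computation in the next proof is the completion of squares used in identity (4) of [18].

**LEMMA 3.1.** *For each $\mu\in\Delta$ there is a vector $r(\mu)\in\mathbb R^m_+$ such that every solution of $(D_\mu)$ satisfies*
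$$q_i^s=2\mu_ir_i(\mu),\qquad q_i^t=\mu_ir_i(\mu)^2,\qquad i=1,\dots,m.$$
*Moreover, $\rho(x^k)\to r(\mu)$ along every minimizing sequence of $(P_\mu)$.*

*Proof.* The set $\mathcal A$ is the sum of a polytope and a cone. A concave function that is positive on a ray is nondecreasing along it. Hence there is $\gamma>0$ with $g_i\ge\gamma$ on $\mathcal A$ for all $i$.

Let $q$ solve $(D_\mu)$ and put $r_i=q_i^s/(2\mu_i)$. Theorem 2.1, the definition of the conjugate and $\langle q^x,Cx-b\rangle\le0$ give
$$\varphi(\mu)\le\sum_{i=1}^m\big(q_i^sf_i(x)-q_i^tg_i(x)\big),\qquad x\in\mathcal A.\tag{3}$$
Furthermore,
$$\mu_iF_i-q_i^sf_i+q_i^tg_i=g_i\big[\mu_i(\rho_i-r_i)^2+(q_i^t-\mu_ir_i^2)\big],$$
and $q_i^t\ge\mu_ir_i^2$ by feasibility. Therefore, for $x\in\mathcal A$,
$$\langle\mu,F(x)\rangle-\varphi(\mu)\ge\gamma\sum_{i=1}^m\big[\mu_i(\rho_i(x)-r_i)^2+(q_i^t-\mu_ir_i^2)\big].\tag{4}$$
Along any minimizing sequence this yields $\rho(x^k)\to r$ and $q_i^t=\mu_ir_i^2$. In particular, $r$ does not depend on $q$. ∎

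We call $r:\Delta\to\mathbb R^m_+$ the *multiplier map* of $(P)$. If $\hat x$ solves $(P_\lambda)$, then $r(\lambda)=\rho(\hat x)$. The efficient dual solution constructed in [18, Theorem 5.2] has the components $\bar q_i^s=2r_i(\lambda)$ and $\bar q_i^t=r_i(\lambda)^2$. The other dual variables need not be unique, and we do not study them.

**LEMMA 3.2.** *The multiplier map is dominated on every compact set $\Lambda\subset\Delta$.*

*Proof.* Since $F\geqq0$ and $\lambda$ is positive, $F$ is bounded along a minimizing sequence of $(P_\lambda)$. Let $y(\lambda)$ be a cluster point of these values. Then $\langle\lambda,y(\lambda)\rangle=\varphi(\lambda)$. For a fixed $x^0\in\mathcal A$ we have $0\le y_i(\lambda)\le\max_jF_j(x^0)/\lambda_i$, so $y$ is bounded on $\Lambda$.

Inserting this sequence into (4) and passing to the limit, we obtain
$$\langle\mu,y(\lambda)-y(\mu)\rangle\ge\gamma\sum_{i=1}^m\mu_i\big(r_i(\lambda)-r_i(\mu)\big)^2 .$$
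The $\mu_i$ are bounded away from zero on $\Lambda$. Hence a positive multiple of $y$ satisfies (1). ∎

*Remark 3.1.*

(a) If all denominators are constant, then $y_i=g_ir_i^2$ in this proof, and (2) shows that $r$ is locally Lipschitz. The irregular behaviour found below therefore requires nonconstant denominators.

(b) Let $\kappa(\lambda)$ be the orthogonal projection of $\lambda-y(\lambda)$ onto $T$, with $y$ as in (1). This is Minty's parametrization [11]. By (2),
$$\|\lambda-\mu\|^2+4\|r(\lambda)-r(\mu)\|^2\le\|\kappa(\lambda)-\kappa(\mu)\|^2 .$$
So $O(\varepsilon^{-(m-1)})$ suitably chosen weights give an $\varepsilon$-net of the graph of $r$ over a compact set. The Hölder estimate alone gives $O(\varepsilon^{-2(m-1)})$.

## 4. THE INVERSE PROBLEM

We now construct a problem from a prescribed multiplier map. As in the reconstruction of a convex function from its subgradients (cf. [14, Theorem 24.8]), we use a supremum of affine functions.

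**LEMMA 4.1.** *Let $u$ and $y$ satisfy (1) on a nonempty compact set $\Lambda\subset\Delta$. Suppose that $u_i\ge a>0$ and $|y_i|\le a^2/4$ on $\Lambda$ for all $i$. Then there is a problem $(P)$ with $n=2m$ such that $r=u$ on $\Lambda$.*

*Consequently, every map dominated on $\Lambda$ agrees there with a multiplier map up to an additive constant.*

*Proof.* After adding $(a^2/2)\mathbf 1$ to $y$ we have $a^2/4\le y_i\le a^2$. Put
$$s_i(\lambda)=\frac{y_i(\lambda)}{u_i(\lambda)},\qquad t_i(\lambda)=\frac{y_i(\lambda)}{u_i(\lambda)^2}\le1 .$$
By (2) the map $u$ is bounded. So all points $(s(\lambda),t(\lambda))$ lie in a compact box $\mathcal A\subset\operatorname{int}\mathbb R_+^{2m}$.

For $\mu\in\Lambda$ define the linear function
$$L_\mu(s,t)=\sum_{i=1}^m\mu_i\big(2u_i(\mu)s_i-u_i(\mu)^2t_i\big).$$
For positive $t$ we have
$$\sum_{i=1}^m\mu_i\frac{s_i^2}{t_i}-L_\mu(s,t)=\sum_{i=1}^m\mu_it_i\Big(\frac{s_i}{t_i}-u_i(\mu)\Big)^2\ge0.\tag{5}$$
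Since $\mu_it_i(\lambda)\le1$, relations (5) and (1) give
$$L_\mu(s(\lambda),t(\lambda))\ge\langle\mu,y(\lambda)\rangle-\|u(\lambda)-u(\mu)\|^2\ge\langle\mu,y(\mu)\rangle .$$
Thus the finite convex function
$$\pi(s,t)=\sup_{\mu\in\Lambda}\big(\langle\mu,y(\mu)\rangle-L_\mu(s,t)\big)_+$$
vanishes at every point $(s(\lambda),t(\lambda))$.

Take $x=(s,t)$, $f_i(x)=s_i+\pi(x)/(2a)$ and $g_i(x)=t_i$. For $x\in\mathcal A$ and $\mu\in\Lambda$, (5) and $u_i\ge a$ imply
$$\langle\mu,F(x)\rangle\ge L_\mu(f(x),g(x))\ge L_\mu(x)+\pi(x)\ge\langle\mu,y(\mu)\rangle .$$
Equality holds throughout at $x=(s(\mu),t(\mu))$. This point therefore solves $(P_\mu)$, and $r(\mu)=\rho(x)=u(\mu)$.

For the last assertion, first choose $a$ with $|y_i|\le a^2/4$, and then add a large multiple of $\mathbf 1$ to $u$. ∎

The auxiliary map $y$ can be eliminated from the criterion. For a compact set $\Lambda\subset\Delta$ let
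$$Q(u,\Lambda)=\sup\ \mathbb E\sum_{k=1}^N\|u(X_k)-u(X_{k-1})\|^2 .$$
The supremum is over all $N$ and all $\Lambda$-valued martingales $X_0,\dots,X_N$ on finite probability spaces.

**THEOREM 4.1.** *For a map $u:\Delta\to\mathbb R^m$ the following statements are equivalent.*

(i) *For every compact $\Lambda\subset\Delta$ there is a problem $(P)$ such that $r-u$ is constant on $\Lambda$.*

(ii) *The map $u$ is dominated on every compact $\Lambda\subset\Delta$.*

(iii) *$Q(u,\Lambda)<\infty$ for every compact $\Lambda\subset\Delta$.*

*Proof.* Lemmas 3.2 and 4.1 show that (i) and (ii) are equivalent.

Assume (ii) and put $\psi(\lambda)=\langle\lambda,y(\lambda)\rangle$. By (1) and the martingale property,
$$\mathbb E\|u(X_k)-u(X_{k-1})\|^2\le\mathbb E\langle X_k,y(X_{k-1})-y(X_k)\rangle=\mathbb E\psi(X_{k-1})-\mathbb E\psi(X_k).$$
The sum telescopes and $\psi$ is bounded, so (iii) holds.

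For the converse we use the extremal function method of Burkholder (cf. [4]). Given $\Lambda$, choose $\varepsilon>0$ and a compact convex set $\Lambda'\subset\Delta$ containing the closed $\varepsilon$-ball about each point of $\Lambda$. Let $Q=Q(u,\Lambda')$. For $\lambda\in\Lambda'$ let $\psi(\lambda)\in[0,Q]$ be the same supremum restricted to martingales with $X_0=\lambda$.

Fix $\lambda\in\Lambda$ and define
$$h(\mu)=\psi(\mu)+\|u(\mu)-u(\lambda)\|^2,\qquad\mu\in\Lambda'.$$
Let $\lambda=\sum_j\alpha_j\mu^j$ be a convex combination of points of $\Lambda'$. Move from $\lambda$ to $\mu^j$ with probability $\alpha_j$, and continue with a nearly optimal martingale from $\mu^j$. This shows $\sum_j\alpha_jh(\mu^j)\le\psi(\lambda)$.

Hence the concave envelope of $h$ on $\Lambda'$ equals $\psi(\lambda)$ at $\lambda$. It is nonnegative and finite at this relative interior point. It is therefore finite on $\Lambda'$ and has a supergradient $v\in T$ at $\lambda$:
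$$0\le h(\mu)\le\psi(\lambda)+\langle v,\mu-\lambda\rangle,\qquad\mu\in\Lambda'.$$
In particular, $\|v\|\le Q/\varepsilon$. Define $y(\lambda)=v+(\psi(\lambda)-\langle v,\lambda\rangle)\mathbf 1$. Then $y$ is bounded on $\Lambda$, and for $\lambda,\mu\in\Lambda$,
$$\langle\mu,y(\lambda)\rangle\ge\psi(\mu)+\|u(\mu)-u(\lambda)\|^2,\qquad\langle\mu,y(\mu)\rangle=\psi(\mu).$$
This gives (1). ∎

*Remark 4.1.* Every $L$-Lipschitz map is dominated, with $y(\lambda)=L^2(\|\lambda\|^2\mathbf 1-2\lambda)$. The constant in (i) cannot be omitted, even for positive $u$, because no multiplier map satisfies $r_i(\mu)>2r_i(\lambda)$ for all $i$. Indeed, (3) reads
$$0\le\varphi(\mu)\le\sum_{i=1}^m\mu_ig_i(x)r_i(\mu)\big(2\rho_i(x)-r_i(\mu)\big),$$
and the right side would become negative along a minimizing sequence of $(P_\lambda)$.

For two objectives the criterion has a classical form. We identify $(\tau,1-\tau)\in\Delta$ with $\tau\in(0,1)$. By $W^{1,p}(I)$ we mean the absolutely continuous maps on $I$ whose derivative belongs to $L^p(I)$.

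**THEOREM 4.2.** *Let $m=2$, let $I=[\alpha,\beta]\subset(0,1)$ with $\alpha<\beta$, and let $u:I\to\mathbb R^2$. There is a problem $(P)$ with $r-u$ constant on $I$ if and only if $u\in W^{1,2}(I)$.*

*If $u\in W^{1,2}(I)$ has positive components, then each point of $I$ has a neighbourhood in $I$ on which $u$ itself is a multiplier map.*

*Proof.* By Lemmas 3.2 and 4.1, for the first assertion we must show that $u$ is dominated on $I$ exactly when $u\in W^{1,2}(I)$.

Let $u$ be dominated and put $\chi=y_2-y_1$. For $\tau<\tau'$, (2) gives
$$\frac{2\|u(\tau')-u(\tau)\|^2}{\tau'-\tau}\le\chi(\tau')-\chi(\tau).$$
Since $\chi$ is bounded, the sums of the left side over partitions of $I$ are bounded. By a lemma of F. Riesz [12, §36], boundedness of these sums is equivalent to $u\in W^{1,2}(I)$.

Conversely, let $u\in W^{1,2}(I)$. Let $w(\sigma)$ be the supremum of the averages of $\|u'\|$ over the subintervals of $I$ containing $\sigma$. The Hardy–Littlewood maximal theorem [7] states that $w\in L^2(I)$. Hence
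$$y(\tau)=2\int_\alpha^\tau(\sigma-1,\sigma)^T\,w(\sigma)^2\,d\sigma$$
is continuous and bounded. Let $\tau\ne\tau'$ and $\mu=(\tau',1-\tau')$. For $\sigma$ between $\tau$ and $\tau'$ we have $w(\sigma)\ge\|u(\tau)-u(\tau')\|/|\tau-\tau'|$. So, for either order of $\tau$ and $\tau'$,
$$\langle\mu,y(\tau)-y(\tau')\rangle=2\int_{\tau'}^{\tau}(\sigma-\tau')w(\sigma)^2\,d\sigma\ge\|u(\tau)-u(\tau')\|^2 .$$
Thus $u$ is dominated.

Finally, suppose that $u_i\ge a>0$ on $I$, and fix $\tau_0\in I$. On a small compact neighbourhood of $\tau_0$, the components of $y-y(\tau_0)$ have absolute value at most $a^2/4$. There Lemma 4.1 applies without a shift of $u$. ∎

The first part of this proof works on every segment in $\Delta$, for any $m$. The converse has no such extension.

**THEOREM 4.3.** *Let $m\ge3$. There is a map $u:\Delta\to\mathbb R^m$ that violates the conditions of Theorem 4.1, although for each $1\le p<\infty$ its restrictions to all segments, parametrized by length, are uniformly bounded in $W^{1,p}$.*

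*Proof.* Choose a closed ball $\Lambda\subset\Delta$ with centre $c$ and radius $2\varrho$. For $k\ge1$ take a regular polygon in $\Lambda$ with centre $c$, circumradius $\varrho_k=\varrho(1+2^{-k})$, an even number $N_k$ of vertices, and side length $h_k\le2^{-k-3}\varrho$. Let $E_k$ consist of every second vertex. Define
$$u_k(\lambda)=k\big(h_k-\operatorname{dist}(\lambda,E_k)\big)_+,\qquad u=\Big(\sum_{k\ge1}u_k\Big)\mathbf 1 .$$

The function $u_k$ is $k$-Lipschitz, is at most $kh_k$, and vanishes outside the shell $\big|\|\lambda-c\|-\varrho_k\big|\le h_k$. These shells are disjoint. A line meets the $k$-th shell in a set of length at most $4\sqrt{\varrho_kh_k}$. The derivative of $u_k$ along any segment therefore has $L^p$ norm at most $k(4\sqrt{\varrho_kh_k})^{1/p}$. These numbers are summable, which proves the Sobolev bounds.

Suppose that $u$ is dominated on $\Lambda$, with $\|y\|\le B$. Let $\lambda^j$ be the vertices of the $k$-th polygon in cyclic order. Along each side, every component of $u$ changes by $kh_k$ in absolute value. Summing (2) over the sides gives
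$$2mN_kk^2h_k^2\le\sum_j\langle\lambda^{j+1}-2\lambda^j+\lambda^{j-1},y(\lambda^j)\rangle\le N_k\frac{h_k^2}{\varrho_k}B .$$
Thus $2mk^2\le B/\varrho$ for all $k$, a contradiction. ∎

## 5. THE MODULUS OF CONTINUITY

Fix $\bar\lambda\in\Delta$ and $\bar\delta>0$ such that the closed ball of radius $\bar\delta$ about $\bar\lambda$ lies in $\Delta$. For $0<\delta\le\bar\delta$ put
$$\omega_{\bar\lambda}(\delta)=\sup\{\|r(\lambda)-r(\bar\lambda)\|:\lambda\in\Delta,\ \|\lambda-\bar\lambda\|\le\delta\}.$$

Both the upper and the lower bound rest on a geometric lemma. Given numbers $e_k\ge0$, we consider points $p_k\in\mathbb R^d$ and unit vectors $\theta_k\in\mathbb R^d$ with
$$\langle\theta_k,p_k-p_j\rangle\ge e_k\qquad\text{for all }j>k.\tag{6}$$
The use of unit balls in part (a) is inspired by Dudley's argument [5]. Nested convex sets with nonsummable Hausdorff distances, which part (b) produces for $d\ge2$, were used for a different counterexample in [2].

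**LEMMA 5.1.** *Let $d\ge1$.*

(a) *If (6) holds for a bounded sequence $(p_k)$, then $\sum_ke_k^{(d+1)/2}<\infty$.*

(b) *There is $\varepsilon_d>0$ such that, whenever $\sum_ke_k^{(d+1)/2}\le\varepsilon_d$, condition (6) can be satisfied with $\|p_k\|\le3$ for all $k$.*

*Proof.* (a) Consider the caps
$$\{z:\|z-p_k\|\le1,\ \langle\theta_k,z-p_k\rangle>1-e_k\}.$$
If $j>k$ and $\|z-p_j\|\le1$, then (6) gives $\langle\theta_k,z-p_k\rangle\le1-e_k$. Hence the caps are disjoint. They lie in a bounded set, and the $k$-th has volume at least $c_d\min\{e_k,1\}^{(d+1)/2}$ with $c_d>0$. The assertion follows.

(b) Let $\sigma$ be the uniform probability measure on the unit sphere. There is $K_d\ge1$ such that, for every unit vector $\theta'$ and every $e\ge0$,
$$\int\big(e-\tfrac12\|\theta-\theta'\|^2\big)_+\,d\sigma(\theta)\le K_de^{(d+1)/2}.$$
Indeed, the integrand is at most $e$ and is supported within distance $\sqrt{2e}$ of $\theta'$. Put $\varepsilon_d=1/K_d$. Then $e_k\le1$.

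Fix $N$. We construct the first $N$ points in reverse order, together with continuous functions $h_k\ge1$ on the sphere. Start with $h_{N+1}=1$. Given $h_{k+1}$, let $\theta_k$ minimize it, let $\varrho_k$ be the minimal value, and set
$$p_k=(\varrho_k+e_k)\theta_k,\qquad h_k(\theta)=\max\{h_{k+1}(\theta),\langle p_k,\theta\rangle\}.$$
For $k<j\le N$ we have $\langle\theta_k,p_j\rangle\le h_{k+1}(\theta_k)=\varrho_k$, so (6) holds for these indices.

Since $h_{k+1}\ge\varrho_k\ge1$,
$$h_k(\theta)-h_{k+1}(\theta)\le\big(\langle p_k,\theta\rangle-\varrho_k\big)_+\le\big(e_k-\tfrac12\|\theta-\theta_k\|^2\big)_+ .$$
Consequently
$$\varrho_k\le\int h_{k+1}\,d\sigma\le1+K_d\sum_je_j^{(d+1)/2}\le2,$$
and $\|p_k\|\le3$. A diagonal subsequence as $N\to\infty$ gives infinite sequences satisfying (6). ∎

We first prove the upper bound.

**THEOREM 5.1.** *For every problem $(P)$ with $m$ objectives and every $\bar\lambda\in\Delta$,*
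$$\int_0^{\bar\delta}\Big(\frac{\omega_{\bar\lambda}(\delta)}{\sqrt\delta}\Big)^m\frac{d\delta}\delta<\infty .$$

*Proof.* By Lemma 3.2, $r$ is dominated on the ball of radius $\bar\delta$ about $\bar\lambda$, by a map with $\|y\|\le B$. Put
$$G(\lambda)=\langle\bar\lambda,y(\lambda)-y(\bar\lambda)\rangle,\qquad R(\delta)=\sup_{\|\lambda-\bar\lambda\|\le\delta}G(\lambda).$$
By (1) we have $\omega_{\bar\lambda}^2\le R$. Also $\langle\lambda,y(\mu)-y(\lambda)\rangle\ge0$, and therefore
$$G(\lambda)-G(\mu)\le\langle\bar\lambda-\lambda,y(\lambda)-y(\mu)\rangle.\tag{7}$$
Taking $\mu=\bar\lambda$ shows $R(\delta)\le2B\delta$.

For $k\ge0$ define
$$\delta_k=4^{-k}\bar\delta,\qquad a_k=\frac{R(\delta_k)}{\delta_k}\le2B,\qquad e_k=\Big(\frac{a_k}2-\frac{a_{k+1}}4\Big)_+ .$$
Choose $\lambda^k$ with $\|\lambda^k-\bar\lambda\|\le\delta_k$ and $G(\lambda^k)\ge R(\delta_k)/2$. Let $p_k$ be the orthogonal projection of $y(\lambda^k)$ onto $T$.

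If $e_k>0$ and $j>k$, then (7) yields
$$\langle\bar\lambda-\lambda^k,p_k-p_j\rangle\ge\tfrac12R(\delta_k)-R(\delta_{k+1})=\delta_ke_k .$$
So the indices with $e_k>0$ satisfy (6) in the $(m-1)$-dimensional space $T$, with $\theta_k$ the direction of $\bar\lambda-\lambda^k$. Lemma 5.1(a) gives $\sum_ke_k^{m/2}<\infty$.

We have $a_k\le2e_k+a_{k+1}/2$, and $(a_k)$ is bounded. Iteration gives
$$a_k\le2\sum_{j\ge0}2^{-j}e_{k+j}.$$
As $m/2\ge1$, Minkowski's inequality implies $\sum_ka_k^{m/2}<\infty$. Finally, $R(\delta)/\delta\le4a_k$ on $[\delta_{k+1},\delta_k]$, so
$$\int_0^{\bar\delta}\Big(\frac{R(\delta)}\delta\Big)^{m/2}\frac{d\delta}\delta\le\log4\,\sum_k(4a_k)^{m/2}<\infty.\tag{8}$$
The assertion follows from $\omega_{\bar\lambda}^2\le R$. ∎

The next theorem shows that this test is exact.

**THEOREM 5.2.** *Let $m\ge2$ and $\bar\lambda\in\Delta$. Let $\omega:(0,\bar\delta]\to[0,\infty)$ be nondecreasing with*
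$$\int_0^{\bar\delta}\Big(\frac{\omega(\delta)}{\sqrt\delta}\Big)^m\frac{d\delta}\delta<\infty .$$
*Then there is a problem $(P)$ with $m$ objectives on a polytope in $\mathbb R^m$ such that $\omega_{\bar\lambda}(\delta)\ge\omega(\delta)$ for all sufficiently small $\delta$. All the functions $f_i,g_i$ are affine except $f_2$, which has a Lipschitz continuous gradient.*

*Proof.* Put $\delta_k=2^{-k}$. We shall find $c>0$, depending only on $m$ and $\bar\lambda$, with the following property.

> If $(z_k)$ is positive and nonincreasing, $z_k/\delta_k\to\infty$ and $\sum_k(z_k^2/\delta_k)^{m/2}<\infty$, then some problem of the stated form has $\omega_{\bar\lambda}(\delta_k)\ge cz_k$ for all large $k$.

This suffices. For large $k$ take $z_k=\omega(2\delta_k)/c+\delta_k^{3/4}$. The series converges because $\omega(2\delta_k)^2/\delta_k\le4\omega(\delta)^2/\delta$ on $[2\delta_k,4\delta_k]$. For $\delta\in[\delta_k,2\delta_k]$ we then get $\omega_{\bar\lambda}(\delta)\ge cz_k\ge\omega(\delta)$.

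*The construction.* Set $e_k=z_k^2/\delta_k$, and note that $z_k\to0$. After discarding finitely many indices we may assume $z_k\le1$ and $\sum_ke_k^{m/2}\le\varepsilon_{m-1}$. Lemma 5.1(b) supplies $p_k,\theta_k\in T$ satisfying (6), with $\|p_k\|\le3$.

We use the variables $x=(p,z)\in T\times\mathbb R\cong\mathbb R^m$. Let $Z$ be the closed convex hull of the points $x_k=(p_k,z_k)$, and put
$$\mathcal A=\{(p,z):\|p\|_\infty\le4,\ |z|\le2\},\qquad\pi(x)=\operatorname{dist}(x,Z)^2,$$
where $\|\cdot\|_\infty$ is the maximum norm. The function $\pi$ is convex and has the Lipschitz gradient $2(x-x^\circ)$, where $x^\circ$ is the projection of $x$ onto $Z$.

Let $\ell_1,\dots,\ell_m$ be the components of $\ell(p)=(13+\langle\bar\lambda,p\rangle)\mathbf 1-p$. They take values in $[5,21]$ on $\mathcal A$. Define
$$f_1=\ell_1+z,\quad g_1=\ell_1+2z,\qquad f_2=\ell_2+\pi,\quad g_2=\ell_2,\qquad f_i=g_i=\ell_i\quad(i\ge3).$$
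On $\mathcal A$ we have $f_i>0$ and $1\le g_i\le25$, so this is a problem $(P)$. Expanding the squares gives
$$\langle\lambda,F(x)\rangle=13-\langle\lambda-\bar\lambda,p\rangle+\lambda_1\frac{z^2}{g_1}+\lambda_2\Big(2\pi+\frac{\pi^2}{g_2}\Big).\tag{9}$$
The compact set $Z$ contains a point $x^*$ with last coordinate zero. By (9) this point solves $(P_{\bar\lambda})$. Hence $r(\bar\lambda)=\mathbf 1$.

*The perturbed problem.* Let $k$ be so large that $\lambda=\bar\lambda+\delta_k\theta_k$ lies in $\Delta$ and $\lambda_2\ge\bar\lambda_2/2$. Let $\hat x=(\hat p,\hat z)$ solve $(P_\lambda)$, and let $x^\circ=(p^\circ,z^\circ)$ be its projection onto $Z$. Comparison with $x^*$ in (9) gives $2\lambda_2\pi(\hat x)\le\delta_k\operatorname{diam}\mathcal A$. So $\hat x$ is an interior point of $\mathcal A$ for large $k$.

Put
$$\zeta=\frac{\hat z}{g_1(\hat x)}=1-r_1(\lambda),\qquad\xi=\frac{\pi(\hat x)}{g_2(\hat x)}=r_2(\lambda)-1,\qquad\eta=\|r(\lambda)-r(\bar\lambda)\|.$$
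Then $|\zeta|\le\eta$ and $0\le\xi\le\eta$. The gradient of (9) vanishes at $\hat x$, which means
$$\nu:=4\lambda_2(1+\xi)(\hat x-x^\circ)=(\delta_k\theta_k,-2\lambda_1\zeta)+\lambda_1\zeta^2\nabla g_1+\lambda_2\xi^2\nabla g_2.\tag{10}$$
Since $\nu$ is a positive multiple of $\hat x-x^\circ$, the point $x^\circ$ maximizes $\langle\nu,\cdot\rangle$ over $Z$.

Suppose that $\eta\le cz_k$ with $c\le1$. Then $\eta\le1$. By (6) and (10) there are constants $K_1,K_2$, depending only on $m$ and $\bar\lambda$, such that
$$\langle\nu,x_k-x_j\rangle\ge\delta_ke_k-2\eta z_k-K_1\eta^2\ge(1-2c-K_1c^2)z_k^2\qquad(j>k)\tag{11}$$
and
$$z^\circ\le|\hat z|+\|\hat x-x^\circ\|\le25\eta+\frac{\|\nu\|}{2\bar\lambda_2}\le K_2(cz_k+\delta_k).\tag{12}$$
Fix $c>0$ with $2c+K_1c^2\le1/2$ and $K_2c\le1/2$.

By (11), the function $\langle\nu,\cdot\rangle$ is at most $\langle\nu,x_k\rangle-z_k^2/2$ on the closed convex hull of $\{x_j:j>k\}$. Its maximizer $x^\circ$ must therefore lie in the convex hull of $\{x_j:j\le k\}$. This gives $z^\circ\ge z_k$.

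On the other hand, (12) gives $z^\circ\le z_k/2+K_2\delta_k<z_k$ for large $k$. This contradiction proves $\omega_{\bar\lambda}(\delta_k)\ge\eta>cz_k$. ∎

**COROLLARY 5.1.** *There is a problem $(P)$ with $m$ objectives such that $\omega_{\bar\lambda}(\delta)\ge\sqrt\delta\,(\log\frac1\delta)^{-\beta}$ for all small $\delta$ if and only if $\beta>1/m$.*

*Remark 5.1.* The proof of (8) uses only that $y$ is bounded and that $\langle\lambda,y(\mu)-y(\lambda)\rangle\ge0$. It therefore applies to any multiobjective problem with a compact set of objective vectors, convex or not, with $y(\lambda)$ an optimal vector for the weights $\lambda$. Then $R(\delta)$ is the loss caused by optimizing with weights that are wrong by at most $\delta$. Semismoothness [10] of the optimal value gives $R(\delta)=o(\delta)$. Estimate (8) is a quantitative form of this fact, and it is sharp by Theorem 5.2.

## 6. A SPECIAL CASE

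We close with affine data. Here the pointwise modulus is at most linear. Nevertheless, with three objectives the uniform exponent $1/2$ in (2) cannot be improved.

**THEOREM 6.1.** *Consider problems $(P)$ in which $\mathcal A$ is bounded and all $f_i,g_i$ are affine.*

(1) *For every $\bar\lambda\in\Delta$ we have $\omega_{\bar\lambda}(\delta)=O(\delta)$. If $m=2$, then $r$ is locally Lipschitz.*

(2) *There is such a problem with $m=3$ and $n=2$, together with $c>0$, for which every neighbourhood of $\frac13\mathbf 1$ contains weights $\lambda\ne\mu$ with*
$$\|r(\lambda)-r(\mu)\|\ge c\,\|\lambda-\mu\|^{1/2}.$$

*Proof.* (1) We verify quadratic growth and then use the standard perturbation argument (cf. [3, Section 4.4]). Put $\bar r=r(\bar\lambda)$. By (3), the affine function
$$H=\sum_{i=1}^m\bar\lambda_i(2\bar r_if_i-\bar r_i^2g_i)-\varphi(\bar\lambda)$$
is nonnegative on $\mathcal A$. Moreover,
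$$\Gamma:=\langle\bar\lambda,F\rangle-\varphi(\bar\lambda)=H+\sum_{i=1}^m\bar\lambda_i\frac{(f_i-\bar r_ig_i)^2}{g_i}.$$
So the solution set $S$ of $(P_{\bar\lambda})$ is cut out of $\mathcal A$ by the affine equations $H=0$ and $f_i=\bar r_ig_i$. Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the violation of its constraints. Since $\Gamma$ and the $g_i$ are bounded on $\mathcal A$, it gives $\operatorname{dist}(x,S)\le K\sqrt{\Gamma(x)}$ for $x\in\mathcal A$.

Let $x$ solve $(P_\lambda)$, let $x^\circ$ be its projection onto $S$, and let $L$ be a Lipschitz constant of $F$ on $\mathcal A$. Then
$$\Gamma(x)\le\langle\bar\lambda-\lambda,F(x)-F(x^\circ)\rangle\le KL\|\lambda-\bar\lambda\|\sqrt{\Gamma(x)} .$$
Together with (4) this yields $\omega_{\bar\lambda}(\delta)=O(\delta)$.

For $m=2$, each $r_i$ is a continuous semialgebraic function on $(0,1)$. After removing finitely many points, it has a continuous monotone derivative on each remaining interval (cf. [17]). An infinite one-sided limit of the derivative at a removed point would contradict the pointwise bound, by the mean value theorem. Hence $r_i$ is locally Lipschitz.

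(2) Consider
$$\operatorname*{v-min}_{x\in[1,2]\times[0,1]}\Big(\frac{(x_1+x_2)^2}{x_1},\ \frac{(3-x_1)^2}{3-x_1},\ \frac{(1-x_2)^2}{1}\Big).$$
For $0<s<1$ and $j\in\{1,2\}$ put
$$a_j=\frac{s}{1+(1+s)j},\qquad\lambda^j=\frac{(1,\ 1-a_j^2,\ 1+s)^T}{3+s-a_j^2}.$$
The point $(j,ja_j)$ is feasible. At this point the partial derivatives of $F_1+(1-a_j^2)F_2+(1+s)F_3$ are
$$(1-a_j^2)-(1-a_j^2)=0,\qquad2(1+a_j)-2(1+s)(1-ja_j)=0 .$$
By convexity it solves $(P_{\lambda^j})$, so $r_1(\lambda^j)=1+a_j$.

As $s\to0$, both weight vectors tend to $\frac13\mathbf 1$, and
$$r_1(\lambda^1)-r_1(\lambda^2)=\frac s6+O(s^2),\qquad0<\|\lambda^1-\lambda^2\|=O(s^2).$$
This proves the assertion. ∎
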